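# THE PRICE OF AN ORACLE: SURROGATE-ASSISTED META-LEARNING WITH AN ARBITRARY LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Surrogate outcomes lower the variance of the pseudo-outcome from which a conditional average treatment effect (CATE) is learned. The gain is a constant factor, so convergence rates cannot detect it. Existing oracle guarantees also restrict the final-stage learner through stability or complexity conditions. We determine what can be guaranteed for an arbitrary learner, and at what cost.

Given uniformly consistent first-stage estimates, the risk that any learner has in Gaussian regression at a $(1+o(1))$ multiple of the efficient variance is attainable for the CATE with leading constant one. A local converse also holds, and neither direction assumes smoothness. With a relative variance slack $\eta$, a doubly robust bias $r$ costs $2r/\eta$ in the homoskedastic case, and the constant $2$ is sharp. We also determine how often the learner must be called. Its oracle rate takes $\exp\Theta(nr^2)$ calls. Its oracle efficiency takes $\exp\Theta(n\delta^2)$ calls, where $\delta$ is the first-order nuisance error.

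## 1 INTRODUCTION

Meta-learners promise that any good regression method can be turned into a good estimator of heterogeneous treatment effects. One builds a doubly robust pseudo-outcome and hands it to the method. The hope is to do as well as an oracle that has unbiased responses of the smallest possible variance.

The SA-learner (Anonymous, n.d.) brings this idea to studies in which the primary outcome is often missing but a post-treatment surrogate is recorded. Its main theorem bounds the error by the oracle rate plus products of nuisance errors, for least squares over a class of controlled Rademacher complexity. That paper also proposes an imputation scheme that accepts any learner but is not doubly robust.

Two questions remain. The first is whether an arbitrary learner can be given a doubly robust oracle guarantee. The second is whether that guarantee can preserve the benefit of the surrogates. When outcomes are already missing at random given covariates and treatment, surrogates reduce the variance by a constant factor. A theorem that loses a constant factor in sample size or risk then says nothing about their value.

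We answer both questions. The contributions are as follows:

- **Oracle efficiency for every learner.** One procedure attains the Gaussian oracle risk of any learner at the surrogate-assisted variance, with asymptotically no loss in constants. The bound is finite-sample and holds at each distribution separately (Theorem 1).
- **Matching statistical limits.** Locally, no CATE estimator does better than some Gaussian regression learner at that variance. The coefficient of the bias is sharp as well (Theorem 2).
- **The number of calls.** A simple algorithm rounds the pseudo-outcomes at random, reruns the learner and validates. It attains the oracle rate with $\exp O(1+nr^2)$ calls (Theorem 3). This exponent is optimal, and so is the larger exponent $n\delta^2$ of the efficient procedure (Theorem 4).

## 2 Related Works

### 2.1 Causal inference with surrogate outcomes

Kallus & Mao (2024) derived the efficiency gain from surrogates for the average treatment effect. The SA-learner regresses the corresponding influence function on covariates. We use its model and its pseudo-outcome.

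### 2.2 Conditional average treatment effect estimation

Nie & Wager (2021) prove a quasi-oracle bound for kernel regression. Kennedy (2023) proves oracle efficiency under a stability condition, which he verifies for linear smoothers. Foster & Syrgkanis (2023) require an excess-risk guarantee under the estimated nuisances, and obtain it from complexity bounds. We assume nothing about how the learner reacts to biased or non-Gaussian responses.

Minimax rates over Hölder classes are studied by Kennedy et al. (2024) and Liu & Neykov (2026). Balakrishnan et al. (2023) and Gu (2026) treat the nuisance learners as black boxes. Here the black box is the final stage.

### 2.3 Reductions between learning problems

Birgé (2006) obtains robustness to misspecification from metric dimension, up to constants. Hopkins et al. (2024) reduce agnostic to realizable learning by running a learner on all labelings and validating. Algorithm 2 follows that pattern with an optimal number of random labelings. Grama & Nussbaum (2002) prove asymptotic equivalence of non-Gaussian and Gaussian regression under smoothness assumptions.

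Our proofs use channel comparison (Körner & Marton, 1977; Makur & Polyanskiy, 2018) and the relation between information and estimation error (Guo et al., 2005; 2011). Universality of mutual information across weak channels (Krzakala et al., 2016) and its Wasserstein continuity (Polyanskiy & Wu, 2016) are known in other settings. Our main new step is Proposition 1, a dimension-free multiplicative comparison of estimation errors that allows for bias.

**Notation.** We write $\|\cdot\|$ for the $L^2(P_X)$ norm, $I$ for mutual information, and $\mathrm{mmse}(U\mid V)=\mathbb E\,\mathrm{Var}(U\mid V)$. The letter $\xi$ denotes standard Gaussian noise. Constants $c,C>0$ are absolute unless stated otherwise.

## 3 Problem Formulation

We observe $n$ independent copies of $Z=(X,A,S,R,RY)\sim P$. Here $X$ is a covariate, $A$ a binary treatment and $S$ a surrogate, and $R$ indicates that the outcome $Y$ is recorded. Define

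$$\pi_a(x)=P(A=a\mid x),\qquad \rho(x,a,s)=P(R=1\mid x,a,s),$$
$$\mu(x,a,s)=\mathbb E[Y\mid x,a,s,R=1],\qquad \nu(x,a)=\mathbb E[\mu(X,A,S)\mid x,a].$$

**Assumption 1.** *(a) $(S,Y)=(S(A),Y(A))$. (b) $(S(a),Y(a))\perp A\mid X$. (c) $\pi_0,\pi_1,\rho$ are bounded away from zero. (d) $R\perp Y\mid X,A,S$.*

The CATE is then $\tau=\nu(\cdot,1)-\nu(\cdot,0)$. Nuisance estimates come from a separate fold and are treated as fixed. With $\tau_0=\hat\nu(\cdot,1)-\hat\nu(\cdot,0)$, the pseudo-outcome is

$$\hat\zeta=\tau_0(X)+\hat\varphi,\qquad \hat\varphi=\frac{2A-1}{\hat\pi_A}\Big\{\frac{R(Y-\hat\mu)}{\hat\rho}+\hat\mu-\hat\nu\Big\}.$$

Iterated expectation gives its bias $b(x)=\mathbb E[\hat\zeta\mid x]-\tau(x)$:

$$b(x)=\sum_a(2a-1)\Big\{\frac{\pi_a}{\hat\pi_a}\,\mathbb E\Big[\Big(\frac\rho{\hat\rho}-1\Big)(\mu-\hat\mu)\,\Big|\,x,a\Big]+\Big(\frac{\pi_a}{\hat\pi_a}-1\Big)(\nu-\hat\nu)(x,a)\Big\}.$$

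Let $r_f$ bound $\|\hat f-f\|_\infty$. If the estimated probabilities are bounded below, then $\|b\|_\infty\lesssim r_\mu r_\rho+r_\nu r_\pi$. At the true nuisances, the conditional variance of the pseudo-outcome is

$$\sigma^2(x)=\sum_a\frac1{\pi_a(x)}\Big\{\mathbb E\Big[\frac{\mathrm{Var}(Y\mid X,A,S)}{\rho}\,\Big|\,x,a\Big]+\mathrm{Var}(\mu\mid x,a)\Big\}.\tag{1}$$

A *learner* $\mathcal L$ is any measurable map from a sample of covariate–response pairs to a function of $x$. Its *oracle risk* at a variance function $u$ is

$$\mathcal R_{\mathcal L}(P,u)=\mathbb E\big\|\mathcal L\big((X_i,\ \tau(X_i)+\sqrt{u(X_i)}\,\xi_i)_{i\le n}\big)-\tau\big\|^2 .$$

The oracle's noise law has to be specified. If $S$ is uninformative, the true pseudo-outcome of an unlabeled unit equals $\tau(X)$ exactly, and an arbitrary learner could exploit this. Theorem 2(a) justifies the Gaussian choice.

A *wrapper with $M$ calls* receives the data and a test point $x$. It may adaptively submit $M$ samples to $\mathcal L$ and inspect the fitted functions, and it then returns $\hat\tau(x)$. It has no other knowledge of $\mathcal L$. Its risk $\mathbb E\|\hat\tau-\tau\|^2$ is its mean squared error at an independent test point $X_0\sim P_X$.

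## 4 Methods

### 4.1 An efficient wrapper

The inputs are a positive function $v(x)$ and numbers $\delta\in(0,1/3]$, $\eta\in(0,1)$ and $\gamma>0$.

**Algorithm 1.** *(Probe and decide)*

**Step 1.** *Put $X_0=x$. Draw $M_0=\lceil n^{10}e^{2n\delta^2}\rceil$ independent vectors $y\in\mathbb R^{n+1}$ with independent $N(0,1/(1-\eta))$ entries. For each $y$ and each $i=0,\dots,n$, run $\mathcal L$ on*
$$\big(X_l,\ \tau_0(X_l)+\sqrt{v(X_l)}\,y_l\big),\qquad l=i+1,\dots,i+n \pmod{n+1}.$$
*Write its prediction at $X_i$ as $\tau_0(X_i)+\sqrt{v(X_i)}f_i(y)$. Clip $f_i(y)$ to $[-\delta,\delta]$ and round it toward zero to a multiple of $n^{-2}$. Let $\mathcal H$ list all pairs $(y,f(y))$.*

**Step 2.** *Return $\hat\tau(x)=\tau_0(x)+\sqrt{v(x)}\,t^*(x,Z_1,\dots,Z_n,\mathcal H)$.*

The rule $t^*$ takes values in $[-\delta,\delta]$ and depends on neither $P$ nor $\mathcal L$. It is obtained in Appendix A.3 from a zero-sum game in which nature chooses both. This is not a practical algorithm, and Theorem 4(b) shows that an exponential cost is unavoidable.

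### 4.2 A rate-optimal wrapper

Suppose $|\hat\zeta|\le B$, and choose $m\le n/2$.

**Algorithm 2.** *(Round, rerun, validate)*

**Step 1.** *Independently for $j=1,\dots,M$, round each of $\hat\zeta_1,\dots,\hat\zeta_m$ at random to $\pm2B$, preserving its mean. Run $\mathcal L$ on the rounded sample and clip the fit to $[-B,B]$, obtaining $f_j$.*

**Step 2.** *Return the $f_j$ that minimizes $\sum_{i>m}\{\hat\zeta_i-f_j(X_i)\}^2$.*

## 5 Theory

Let $\bar v=\sup v$ and $K=\sup v/\inf v<\infty$. Let $\mathcal P$ be the set of laws that have a density with respect to one fixed $\sigma$-finite measure and satisfy Assumptions 1 and 2.

**Assumption 2.** *(a) $\mathbb E[\hat\varphi^2\mid X]\le v(X)$. (b) $|\tau-\tau_0|\le\delta\sqrt v$ and $|\tau+b-\tau_0|\le\delta\sqrt v$.*

Only a second moment is needed, and there is no smoothness or entropy condition. If outcomes are bounded, $\sigma^2$ is bounded below, and the nuisances and $\sigma^2$ are estimated uniformly consistently, one can take $\delta\to0$ and $v=(1+o(1))\sigma^2$. The convergence may be arbitrarily slow.

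**Theorem 1.** *Let $\kappa=2K\delta^2/\eta$. There is a rule $t^*$ such that, for every learner $\mathcal L$ and every $P\in\mathcal P$, Algorithm 1 satisfies*

$$\mathbb E\|\hat\tau-\tau\|^2\le(1+\kappa)\Big[(1+\gamma)\Big\{\mathcal R_{\mathcal L}\Big(P,\frac v{1-\eta}\Big)+\frac{C\bar v}{n^2}\Big\}+\Big(1+\frac1\gamma\Big)\Big(\frac2\eta+\frac32\Big)^2K^2\|b\|^2\Big].\tag{2}$$

*If the estimator may depend on $\mathcal L$ in any way, the term $C\bar v/n^2$ can be dropped.*

Suppose $\delta\to0$, $K$ is bounded, and $\|b\|^2+\bar v/n^2$ is negligible compared with the oracle risk. Letting $\eta$ and $\gamma$ tend to zero slowly, (2) gives $1+o(1)$ times the oracle risk at variance $(1+o(1))v$. Since (2) holds at each $P$, any adaptivity or sharp constant that the learner has under Gaussian noise is inherited.

For lower bounds we use the following family. Fix $r_\mu,r_\rho\in(0,1/4]$ and put $r=r_\mu r_\rho$. Let $X,S\sim U[0,1]$ and $A\sim\mathrm{Bernoulli}(1/2)$ be independent, and let $Y\in\{\pm1\}$. Define $P_{g,b,\chi}$ by

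$$\rho=\tfrac12+r_\rho\chi(s),\qquad \mu=(a-\tfrac12)\Big\{g(x)+b(x)\Big(\frac{\chi(s)}{2r_\rho}-1\Big)\Big\},\tag{3}$$

where $|g|\le r_\mu$, $|b|\le r$, and $\chi$ takes values $\pm1$ and has mean zero. Let $\mathcal P_*$ contain these laws and the laws $P_g:=P_{g,0,0}$.

Take $\hat\pi_a=\hat\rho=1/2$ and $\hat\mu=\hat\nu=0$. The errors in $(\mu,\nu,\rho,\pi)$ are at most $(r_\mu,r_\mu,r_\rho,0)$. Moreover $\hat\zeta=4(2A-1)RY$, the CATE is $g-b$, and the bias is $b$. Thus $B=4$, and Assumption 2 holds with $v=8$ and $\delta=r_\mu/2$.

**Theorem 2.** *(a) Let $P^\circ$ satisfy Assumption 1, with $Y$ bounded and $\sigma^2$ bounded below, and use its nuisances as the estimates. There are $c,C$ depending only on these bounds such that the following holds whenever $\eta\in(0,1)$ and $\delta\le c\eta$.*

*There are laws $P^h$, indexed by all measurable $h$ with $|h|\le\delta\sigma$, that have CATE $\tau_0+h$ and bias zero, and that satisfy Assumption 2 with $v=(1+C\delta)\sigma^2$. For every estimator $\hat\tau$ there is a learner $\mathcal L$ with*
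$$\mathcal R_{\mathcal L}\big(P^h,\sigma^2/(1+\eta)\big)\le(1+C\delta/\eta)\,\mathbb E_{P^h}\|\hat\tau-\tau\|^2\quad\text{for all }h.$$

*(b) Fix $\eta\in[0,1)$ and $1<C_0<1/(1-\sqrt{1-\eta})$. Let $r_\mu,r_\rho\to0$ and $nr^2\to\infty$. There are finite subfamilies of $\mathcal P_*$ with $\|b\|=r$, and least-squares learners $\mathcal L$, such that*
$$\max_P\mathcal R_{\mathcal L}\big(P,8/(1-\eta)\big)=o(r^2),\qquad \inf_{\hat\tau}\max_P\mathbb E\|\hat\tau-\tau\|^2\ge(C_0^2-o(1))\,r^2 .$$

By Theorem 1 and part (a), the local causal problem and Gaussian regression with variance (1) have asymptotically the same attainable risk functions.

In part (b), $1/(1-\sqrt{1-\eta})\ge2/\eta-1$. With $K=1$, $\delta\to0$ and $\gamma$ large, the coefficient of $\|b\|$ in Theorem 1 approaches $2/\eta+3/2$. The constant $2$ is therefore sharp. At $\eta=0$ no finite coefficient is possible, even for least squares.

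The next two results determine the number of calls.

**Theorem 3.** *Let $|\hat\zeta|,|\tau|\le B$ and $\alpha\in(0,1)$. Suppose that $\mathcal L$, given $m$ independent pairs with covariate law $P_X$ and responses in $\{\pm2B\}$ of conditional mean $\tau$, has error at most $\epsilon$ with probability at least $1-\alpha$. If*
$$\log M\ge C\{m\|b\|^2/B^2+\log(2/\alpha)\},$$
*then with probability at least $1-6\alpha$, Algorithm 2 satisfies*
$$\|\hat\tau-\tau\|\le\epsilon+2\|b\|+CB\sqrt{(\log M)/n}.$$

Given a bound $r\ge\|b\|$, the smallest permitted $M$ yields error $\epsilon+O(r+n^{-1/2})$. Assumption 2 is not used, so the nuisances need only make $b$ small. The oracle here has noise variance of order $B^2$, so rates are retained but efficiency is not.

**Theorem 4.** *Consider either of two cases:*

*(a) $D=r$, the learner's sample size $m$ is arbitrary, and the oracle's responses are $\pm8$ or Gaussian with variance at most $9$;*

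*(b) $D=r_\mu$, $m=n$, and the oracle's responses are Gaussian with variance at most $9$.*

*For every wrapper with $1\le M\le e^{cmD^2}/16$ calls, there are $P\in\mathcal P_*$ and a learner that recovers $\tau$ exactly from oracle data with probability at least $1-Ce^{-cmD^2}$, while*
$$\Pr\{|\hat\tau(X_0)-\tau(X_0)|\ge\tfrac34r_\mu\}\ge\tfrac14 .$$
*In case (b), $P$ can be chosen so that $\hat\pi$ and $\hat\rho$ are exact, and hence $b=0$.*

With too few calls, a wrapper's error is of the same order as that of the plug-in estimator $\tau_0$. Case (a) matches the exponent $mr^2$ of Theorem 3 when $r_\rho\to0$ and $mr^2\to\infty$. Case (b) shows that (2) with $\eta\le1/9$ requires $\exp\Omega(n\delta^2)$ calls. This matches Algorithm 1 once $n\delta^2\ge\log n$. All proofs are in the Appendix.

## 6 Examples

**The value of a surrogate.** Suppose $\rho$ is constant and $S$ explains a fraction $q$ of $\mathrm{Var}(Y\mid X,A)$. Then (1) equals $1-(1-\rho)q$ times its value without $S$. By Theorems 1 and 2(a), this factor describes the local benefit of the surrogate for all learners and all CATE classes at once. With 10% of outcomes recorded and $q=0.8$, the effective noise variance falls by 72%.

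**The $n^{-1/4}$ rule.** Suppose all nuisance errors are of order $n^{-a}$, with $0<a<1/2$. Statistically, it suffices that $n^{-2a}$ be small compared with the oracle error, which can hold well below $a=1/4$. A wrapper that must deliver the oracle rate of every learner needs only $O(1)$ calls when $a\ge1/4$, but $\exp\Theta(n^{1-4a})$ calls when $a<1/4$. The classical $n^{-1/4}$ condition thus reappears as a computational threshold. Oracle efficiency takes $\exp\Theta(n^{1-2a})$ calls.

## 7 Conclusion

Every regression learner has a doubly robust counterpart that keeps the full benefit of surrogate outcomes. Stability conditions are therefore unnecessary for the existence of an oracle-efficient estimator. Some restriction on the learner is necessary to obtain one with few calls.

Our results concern integrated squared error, and the lower bounds on calls are worst-case over learners. It remains open which natural classes of unstable learners admit an efficient wrapper with polynomially many calls.

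## REFERENCES

Anonymous. SA-learner: Surrogate-assisted meta-learner with missing outcomes. Manuscript under review, n.d.

A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: Model and erasure channel properties. *IEEE Trans. Inf. Theory*, 50, 2004.

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 51, 2023.

I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.*, 11, 2002.

Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

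D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 57, 2011.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *TheoretiCS*, 3, 2024.

N. Kallus and X. Mao. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *J. R. Stat. Soc. B*, 87, 2024.

E. H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Statist.*, 17, 2023.

E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 52, 2024.

J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

F. Krzakala, J. Xu, and L. Zdeborová. Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*, 2016.

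S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 64, 2018.

K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Ann. Probab.*, 24, 1996.

E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

X. Nie and S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 108, 2021.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 62, 2016.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.*, 3, 2009.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

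## A Appendix

### A.1 Channel comparisons

Throughout, $\omega$ is a random parameter with finitely many values, and observations are independent given $\omega$. A subscript $-i$ omits coordinate $i$.

**Lemma 1.** *Given $\omega$, let $W_i$ and $V_i\in\{\pm1\}$ have the same mean $\theta'_i(\omega)\in(-1,1)$, with $\mathbb E[W_i^2\mid\omega]\le1$. Then $\mathrm{mmse}(f\mid W)\le\mathrm{mmse}(f\mid V)$ for every $f=f(\omega)$.*

*Proof.* Replace $V_i$ by $W_i$ one coordinate at a time, conditioning on all the other observations. Any function of $V_i$ is affine. So observing $V_i$ lowers the expected variance of $f$ by exactly
$$\mathrm{Cov}(f,\theta_i')^2/\{1-(\mathbb E\theta_i')^2\}.$$
The variable $W_i$ has the same covariance with $f$ and no larger variance. Its best affine predictor therefore lowers the error by at least as much. ∎

**Lemma 2.** *Let $U\in[-\delta,\delta]$ have variance $s^2$. Let $V\in\{\pm1\}$ have conditional mean $U$, and let $G_\lambda=U+\xi/\sqrt\lambda$. Then*
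$$s^2\le2I(U;V)\le\frac{s^2}{1-\delta^2},\qquad \lambda\Big(1-\frac{\lambda\delta^2}2\Big)s^2\le2I(U;G_\lambda)\le\lambda s^2,$$
*and $\mathrm{mmse}(U\mid G_\lambda)\ge e^{-\lambda\delta^2}s^2$.*

*Proof.* The Kullback–Leibler divergence of the sign law with mean $u$ from the one with mean $\mathbb EU$ has second derivative $1/(1-u^2)$ in $u$. Taylor's theorem gives the first claim.

Put $F(\lambda)=\mathrm{mmse}(U\mid G_\lambda)$. Guo et al. (2005; 2011) show that
$$\frac{d}{d\lambda}I(U;G_\lambda)=\frac{F(\lambda)}2,\qquad F'(\lambda)=-\mathbb E[\mathrm{Var}(U\mid G_\lambda)^2].$$
Hence $-\delta^2F\le F'\le0$, so $e^{-\lambda\delta^2}s^2\le F\le s^2$. Integrating gives the information bounds. ∎

We will repeatedly use the chain rule
$$I(\omega;O)=I(\omega;O_{-i})+I(\omega;O_i\mid O_{-i}).$$
It implies a *replacement principle*: if one scalar channel carries at least as much information as another under every input law, then substituting it in any coordinate cannot decrease the total information.

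### A.2 The key inequality

Let $\theta(\omega),\theta'(\omega)\in[-\delta,\delta]^{n+1}$ with $\delta\le1/3$, and put $\beta=\theta'-\theta$. Fix weights $w_i\in[1/K,1]$. For a vector of precisions $\lambda$, let $G_\lambda$ have coordinates $\theta_i+\xi_i/\sqrt{\lambda_i}$, and put $\Phi(\lambda)=2I(\omega;G_\lambda)$. Define $\Psi(\lambda)$ in the same way from $\theta'$. Scalars stand for constant vectors.

The first identity of Guo et al., applied conditionally on the other coordinates, gives
$$\partial_i\Phi(\lambda)=\mathrm{mmse}(\theta_i\mid G_\lambda).\tag{4}$$
The right side is nonincreasing in every coordinate of $\lambda$.

**Proposition 1.** *Let $W$ be as in Lemma 1, and put*
$$a^2=\sum_iw_i\,\mathrm{mmse}(\theta_i\mid G_{1-\eta}),\qquad e^2=\sum_i\mathbb E\beta_i^2/w_i .$$
*Then, with $\kappa=2K\delta^2/\eta$,*
$$\Big\{\sum_iw_i\,\mathrm{mmse}(\theta_i\mid W_{-i})\Big\}^{1/2}\le\sqrt{1+\kappa}\,\Big\{a+\Big(\frac2\eta+\frac32\Big)e\Big\}.$$

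*Proof.* Let $V$ be as in Lemma 1, and put $d^2=\sum_iw_i\,\mathrm{mmse}(\theta'_i\mid V_{-i})$. By Lemma 1 and Minkowski's inequality, the left side is at most $d+e$. It remains to bound $d$.

*Step 1: the error is bounded by an increment of information.* Reveal each $V_i$ independently with probability $p_i$. Call the result $V^p$, and put $J(p)=2I(\omega;V^p)$. This erasure device is that of Ashikhmin et al. (2004). By the chain rule and Lemma 2,
$$\partial_iJ(p)=2I(\theta_i';V_i\mid V^p_{-i})\ge\mathrm{mmse}(\theta_i'\mid V^p_{-i})\ge\mathrm{mmse}(\theta_i'\mid V_{-i}).$$
Hence $td^2\le J(1)-J(1-tw)$ for $0<t<\eta$.

Put $T=1+2\delta^2$. For $\delta\le1/3$,
$$T(1-T\delta^2/2)(1-\delta^2)=1+\tfrac12\delta^2-\tfrac72\delta^4+2\delta^8\ge1 .$$
Lemma 2 and the replacement principle therefore give $J(1)\le\Psi(T)$ and $J(p)\ge\Psi(p)$. Thus
$$td^2\le\Psi(T)-\Psi(1-tw).\tag{5}$$

*Step 2: extra precision absorbs the bias.* Let $\lambda<\lambda'$ coordinatewise. Given $\omega$, the vector $G_\lambda$ is distributed as the sum of the independent vectors
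$$\theta'+\xi'/\sqrt{\lambda'}\qquad\text{and}\qquad-\beta+\xi''\sqrt{1/\lambda-1/\lambda'}.$$
Information is subadditive over conditionally independent observations. Applying the Gaussian upper bound to each coordinate of the second vector gives
$$\Phi(\lambda)\le\Psi(\lambda')+\sum_i\frac{\lambda_i\lambda_i'}{\lambda_i'-\lambda_i}\,\mathbb E\beta_i^2 .$$
The same holds with $\Phi$ and $\Psi$ exchanged. With $x=\eta-t$ and any $y>0$, it follows that
$$\Psi(T)\le\Phi(T+yw)+(T^2/y+T)e^2,\qquad \Psi(1-tw)\ge\Phi(1-\eta w)-e^2/x.\tag{6}$$

*Step 3: the increment is bounded by the oracle error.* All precisions between $1-\eta w$ and $T+yw$ are at least $1-\eta$. By (4),
$$\Phi(T+yw)-\Phi(1-\eta w)\le\sum_i\{2\delta^2+(\eta+y)w_i\}\,\mathrm{mmse}(\theta_i\mid G_{1-\eta})\le\{\eta(1+\kappa)+y\}a^2 .$$
Combining this with (5) and (6),
$$\eta d^2\le\eta(1+\kappa)a^2+(xd^2+e^2/x)+(ya^2+T^2e^2/y)+Te^2 .$$
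This holds trivially for $x\ge\eta$ too. Taking the infimum over $x,y>0$ replaces the two brackets by $2de$ and $2Tae$. Since $T\le1+\kappa$, completing the square gives
$$(d-e/\eta)^2\le(1+\kappa)a^2+\frac{2Tae}{\eta}+\frac{(1+T\eta)e^2}{\eta^2}\le(1+\kappa)\Big\{a+\Big(1+\frac\eta2\Big)\frac e\eta\Big\}^2 .$$
Hence $d\le\sqrt{1+\kappa}\,\{a+(2/\eta+1/2)e\}$. Adding $e$ finishes the proof. ∎

### A.3 Proof of Theorem 1

**Reduction to finite priors.** Consider any dominated family of experiments, with $[-\delta,\delta]$-valued rules and a bounded weighted squared loss. We may take the dominating measure to be a probability. The rules then form a weakly compact convex subset of $L^2$. Each risk is convex and norm-continuous on this set, hence weakly lower semicontinuous.

Suppose that under every finitely supported prior, the Bayes risk is at most the prior mean of a proposed bound. The minimax theorem (Sion, 1958) gives a rule that meets the bound on any given finite set of parameters. By compactness, one rule meets it at all parameters.

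We apply this with parameter $\omega=(P,\mathcal L)$ and observation $(X_0,Z_1,\dots,Z_n,\mathcal H)$. The family is dominated because the recorded predictions lie on a finite grid.

**The Bayes risk.** Draw $\omega$ from a finite prior, and then draw $Z_0,\dots,Z_n$ from $P$. Put
$$W_i=\frac{\hat\varphi(Z_i)}{\sqrt{v(X_i)}},\qquad \theta_i=\frac{\tau-\tau_0}{\sqrt v}(X_i),\qquad \beta_i=\frac b{\sqrt v}(X_i),\qquad w_i=\frac{v(X_i)}{\bar v}.$$
Let $\mathcal F=(X_0,\dots,X_n,\mathcal H)$. Given $\omega$ and the covariates, $W$ is independent of $\mathcal H$. By Assumption 2, Proposition 1 applies conditionally on $\mathcal F$.

The joint law is invariant under cyclic shifts of $i$. So all terms on the left of Proposition 1 have the same expectation. The term $i=0$, multiplied by $\bar v$, is the risk of the rule $\mathbb E[\theta_0\mid\mathcal F,W_{-0}]$. The Bayes risk is therefore at most
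$$\frac{(1+\kappa)\bar v}{n+1}\Big[(1+\gamma)\,\mathbb Ea^2+\Big(1+\frac1\gamma\Big)\Big(\frac2\eta+\frac32\Big)^2\mathbb Ee^2\Big].$$
Here $\bar v\,\mathbb Ee^2/(n+1)\le K^2\,\mathbb E\|b\|^2$. It remains to show that
$$\frac{\bar v\,\mathbb Ea^2}{n+1}\le\mathbb E\,\mathcal R_{\mathcal L}\Big(P,\frac v{1-\eta}\Big)+\frac{C\bar v}{n^2}.\tag{7}$$

If $\mathcal L$ is fixed, (7) holds without its last term. Indeed, the responses $\tau_0(X_l)+\sqrt{v(X_l)}(G_{1-\eta})_l$ for $l\ne i$ form an oracle sample. Running $\mathcal L$ on them gives one estimator of $\theta_i$. This proves the last sentence of the theorem.

**An unknown learner.** Put $s=1-\eta$. For $\vartheta\in[-\delta,\delta]^{n+1}$, define
$$\ell(y,\vartheta)=\frac1{n+1}\sum_iw_i\{f_i(y)-\vartheta_i\}^2\le1,\qquad L_\omega(\vartheta)=\mathbb E_\xi\,\ell(\vartheta+\xi/\sqrt s,\vartheta).$$
Let $u(y,\vartheta)=s\langle\vartheta,y\rangle-s|\vartheta|^2/2$ be the Gaussian log-likelihood ratio, and let $H=n^2e^{n\delta^2}$. The importance-sampling estimate
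$$\hat L(\vartheta)=\frac1{M_0}\sum_y\min\{e^{u(y,\vartheta)},H\}\,\ell(y,\vartheta)$$
is a function of $\mathcal F$. Its bias is at most $\mathbb Ee^{2u}/H\le e^{(n+1)\delta^2}/H$, uniformly in $\vartheta$.

For its fluctuation, fix $\omega$ and the covariates, and expand the squares in $\ell$. It suffices to treat averages of $q(y)\min\{e^{u(y,\vartheta)},H\}$ for a fixed function $|q|\le1$. This expression is $H$-Lipschitz in $u$, and at most $1$ in absolute value at $u=0$. For independent fair signs $\varepsilon_y$,
$$\mathbb E\sup_\vartheta\Big|\frac1{M_0}\sum_y\varepsilon_y\,u(y,\vartheta)\Big|\le\frac{(n+1)(\delta+\delta^2/2)}{\sqrt{M_0}} .$$
Symmetrization and the contraction inequality now give
$$\Delta:=\mathbb E\sup_\vartheta|\hat L(\vartheta)-L_\omega(\vartheta)|\le\frac{e^{(n+1)\delta^2}}H+\frac{CHn}{\sqrt{M_0}}\le\frac C{n^2}.$$

Let $\omega'$ be an independent copy of $\omega$ given $\mathcal F$. The map $f$ built from the learner of $\omega'$, applied to $G_s$, is a randomized estimator of $\theta(\omega)$. Since $(\omega',\mathcal F)$ and $(\omega,\mathcal F)$ have the same law,
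$$\frac{\mathbb Ea^2}{n+1}\le\mathbb EL_{\omega'}(\theta(\omega))\le\mathbb E\hat L(\theta(\omega))+\Delta\le\mathbb EL_\omega(\theta(\omega))+2\Delta .$$
Clipping does not increase the loss, and rounding adds at most $3n^{-2}$. This proves (7). ∎

### A.4 Proof of Theorem 2(a)

Under $P^\circ$, split $\hat\varphi=\varphi_S+\varphi_Y$, where
$$\varphi_S=\frac{(2A-1)(\mu-\nu)}{\pi_A},\qquad \varphi_Y=\frac{(2A-1)R(Y-\mu)}{\pi_A\,\rho}.$$
Multiply the density of $P^\circ$ by $\{1+t(X)\varphi_S\}\{1+t(X)\varphi_Y\}$. For small $t$, this changes only the conditional laws of $S$ and $Y$. It leaves $P_X$, $\pi$ and $\rho$ unchanged, so $b=0$.

Direct integration shows that the new CATE is $\tau_0+t\sigma^2+t^2q$ for a bounded function $q$. Solving $t\sigma^2+t^2q=h$ pointwise for the root near zero defines $P^h$.

Fix $x$ and put $u=h(x)/\sigma(x)$. The conditional density $p_u$ of $Z$ relative to $P^\circ(\cdot\mid x)$ satisfies, uniformly,
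$$p_u=1+O(\delta),\qquad \partial_up_u=\hat\varphi/\sigma+O(\delta).$$
The first relation gives Assumption 2. Let $U\in[-\delta,\delta]$ be any input, with independent copy $U'$. Expanding $p\log p$ to second order gives
$$2I(U;Z\mid x)=\{1+O(\delta)\}\,\tfrac12\,\mathbb E_{P^\circ}\big[\mathbb E_{U,U'}(p_U-p_{U'})^2\mid x\big]=\{1+O(\delta)\}\,\mathrm{Var}\,U .$$
By Lemma 2, this information lies between those of the Gaussian channels with precisions $1-\varepsilon$ and $1+\varepsilon$, where $\varepsilon=C\delta$.

Take a finite prior on $h$ and condition on $X_0,\dots,X_n$. Use the notation of A.2, with $\theta_i=(h/\sigma)(X_i)$, $w_i=\sigma^2(X_i)/\sup\sigma^2$ and $K=\sup\sigma^2/\inf\sigma^2$. Choose $c$ so that $4K\varepsilon\le\eta$. Then
$$\begin{aligned}\eta\sum_iw_i\,\mathrm{mmse}(\theta_i\mid Z_{-i})&\ge2I(\omega;Z,G_{\eta w})-2I(\omega;Z)\\&\ge\Phi(1-\varepsilon+\eta w)-\Phi(1+\varepsilon)\\&\ge(\eta-2K\varepsilon)\sum_iw_i\,\mathrm{mmse}(\theta_i\mid G_{1+\eta})\\&\ge(\eta-2K\varepsilon)\,e^{-2\delta^2}\sum_iw_i\,\mathrm{mmse}\big(\theta_i\mid(G_{1+\eta})_{-i}\big).\end{aligned}$$
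The first and third lines use (4), the first conditionally on $Z$. The second uses the replacement principle and the fact that precisions of independent Gaussian observations add. The fourth uses Lemma 2 conditionally.

By exchangeability, the Gaussian Bayes risk is at most $1+C\delta/\eta$ times the average risk of $\hat\tau$. The reduction to finite priors in A.3 then supplies the learner. ∎

### A.5 Hiding the bias, and proof of Theorem 2(b)

We use a random-sign construction in the manner of Robins et al. (2009). Split $[0,1]$ into $Q$ equal cells. A *random Haar function* equals a fair sign on the left half of each cell and the opposite sign on the right half, independently across cells.

Let $\chi$ in (3) be such a function. If $S_1,\dots,S_n$ lie in distinct cells, the values $\chi(S_i)$ are independent fair signs. Averaging (3) over one sign gives $\mathbb E\rho=1/2$ and $\mathbb E[\rho\mu]=(a-\frac12)g/2$. These are the values under $P_g$. Hence
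$$\mathrm{TV}\big(\mathbb E_\chi P_{g,b,\chi}^{\otimes n},\ P_g^{\otimes n}\big)\le n^2/Q,\tag{8}$$
and $Q$ may be as large as we wish.

Let $\phi_1,\dots,\phi_N$ be Rademacher functions on $[0,1]$, and put $D=C_0r$. Take $g_j=(D-r)\phi_j$ and $b_j=-r\phi_j$, so that $\tau_j=D\phi_j$. These choices are allowed for large $n$, since $r_\rho\to0$. By the condition on $C_0$, we can choose
$$(1-1/C_0)^2<c_0<1-\eta,\qquad N=\lceil\exp(c_0nD^2/16)\rceil .$$

*The oracle succeeds.* Put $u=8/(1-\eta)$, and let $y_i$ be the oracle responses. Least squares over $\{\tau_j\}$ maximizes $\sum_iy_i\phi_j(X_i)$. For the true index, this sum is $N(nD,nu)$. For any other index it is centered and sub-Gaussian with variance proxy $n(u+D^2)$. The error probability is thus at most
$$\exp\Big\{-\frac{\varepsilon^2nD^2}{2u}\Big\}+N\exp\Big\{-\frac{(1-\varepsilon)^2nD^2}{2(u+D^2)}\Big\}.$$
This tends to zero for a small fixed $\varepsilon>0$. The oracle risk is therefore $o(r^2)$.

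*Every estimator fails.* Let the index $J$ be uniform. By (8) with $Q=n^3$, we may take the data from $P_{g_J}$. The log-likelihood ratio against $g=0$ is
$$\Lambda_J=\sum_i\log\{1+R_i(2A_i-1)Y_i\,g_J(X_i)/2\}.$$
It has mean $(1+o(1))n(D-r)^2/16$ and variance $O(nD^2)$. Let $t$ be midway between this mean and $\log N$. By a change of measure and Chebyshev's inequality, every decoder satisfies
$$\Pr(\hat J=J)\le\Pr(\Lambda_J>t)+e^t/N\to0 .$$
So the posterior probabilities $q_j$ obey $\mathbb E\max_jq_j\to0$. Since the $\phi_j$ are orthonormal, the Bayes risk is $D^2(1-\mathbb E\sum_jq_j^2)=(1-o(1))D^2$. ∎

### A.6 Proof of Theorem 3

Rescale so that $2B=1$. The next lemma is a form of reverse hypercontractivity (compare Mossel et al., 2013) that tolerates bias. We prove it by a coupling in the style of Marton (1996).

**Lemma 3.** *Let $W_1,\dots,W_m\in[-\frac12,\frac12]$ be independent with means $\tau_i+b_i$, where $|\tau_i|\le\frac12$. Let $E\subset\{\pm1\}^m$ have probability at least $1/2$ under independent signs with means $\tau_i$. Let $q(W)$ be its probability under independent signs with means $W_i$. Then*
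$$\Pr\{q(W)\le e^{-t}\}\le\alpha\qquad\text{for }\ t=72\log2+36\sum_ib_i^2+18\log(1/\alpha).$$

*Proof.* Suppose $F=\{q(W)\le e^{-t}\}$ has positive probability. Let $\tilde P$ be the law of $W$ given $F$. Let $\tilde Q$ be the law of the signs with means $\tau_i$, given $E$. Write their successive conditional means as
$$\tau_i+b_i+u_i'(W_{<i})\qquad\text{and}\qquad\tau_i+u_i(V_{<i}).$$
The chain rule and Pinsker's inequality give
$$\mathbb E_{\tilde P}\sum_iu_i'^2\le\tfrac12\log\frac1{\Pr(F)},\qquad \mathbb E_{\tilde Q}\sum_iu_i^2\le2\log2 .$$

Draw $W\sim\tilde P$, and generate signs $V_i$ in order as follows. Put $\Delta_i=u_i-b_i-u_i'$. Give $V_i$ the mean $W_i+\Delta_i$ if $|\Delta_i|\le1/2$, and the mean $\tau_i+u_i$ otherwise.

The signs $V_{<i}$ depend only on $W_{<i}$ and independent randomness. In both cases, therefore, $\mathbb E[V_i\mid W_{<i},V_{<i}]=\tau_i+u_i$. It follows that $V\sim\tilde Q$, and so $V\in E$ almost surely.

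In both cases the mean assigned to $V_i$ differs from $W_i$ by at most $3|\Delta_i|$. Its divergence from the sign law with mean $W_i$ is at most $9\Delta_i^2/(1-W_i^2)\le12\Delta_i^2$. On the other hand, any law supported on $E$ has divergence at least $-\log q(W)\ge t$ from the product law with means $W_i$. The chain rule yields
$$t\le12\,\mathbb E\sum_i\Delta_i^2\le36\Big\{2\log2+\sum_ib_i^2+\tfrac12\log\frac1{\Pr(F)}\Big\}.$$
Hence $\Pr(F)\le\alpha$. ∎

*Some run succeeds.* Condition on $X_1,\dots,X_m$. Let $E$ be the set of response vectors on which $\mathcal L$ has error at most $\epsilon$. By Markov's inequality, $E$ has oracle probability at least $1/2$, except on an event of probability $2\alpha$.

Since $b^2\le1$, we have $\mathbb Ee^{b(X)^2}\le e^{2\|b\|^2}$. Thus $\sum_ib(X_i)^2\le2m\|b\|^2+\log(1/\alpha)$, except with probability $\alpha$.

Apply Lemma 3 with $W_i=\hat\zeta_i$. Outside a further event of probability $\alpha$, each run lands in $E$ with probability at least $e^{-t}$. All $M$ runs then miss with probability at most $\exp(-Me^{-t})\le\alpha$. So, with probability at least $1-5\alpha$, some candidate $f_*$ has $\|f_*-\tau\|\le\epsilon$.

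*Validation finds a good run.* Put $d_j=\|f_j-\tau-b\|$ and $s^2=\log(M/\alpha)/n$. The variable $(\hat\zeta-f_j)^2-(\hat\zeta-f_*)^2$ is bounded by $2$ in absolute value. It has mean $d_j^2-d_*^2$ and standard deviation at most $2(d_j+d_*)$.

By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ the selected index satisfies
$$d_j^2-d_*^2\le C(d_j+d_*)s+Cs^2 .$$
This implies $d_j\le d_*+Cs$. The triangle inequality gives $\|\hat\tau-\tau\|\le\epsilon+2\|b\|+Cs$. Finally, $\log(M/\alpha)\le2\log M$. ∎

### A.7 Proof of Theorem 4

Split the covariate space into $Q$ equal cells, with $Q$ arbitrarily large. Let $k$ be constant on each cell, with independent fair signs. Let $h$ be an independent random Haar function on the same cells, so that $h$ is orthogonal to $k$.

- In case (a), use (3) with $g=r_\mu h$, $b=-rk$ and an independent random Haar function $\chi$. Then $\tau=r_\mu h+rk$.
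- In case (b), use $P_g$ with $g=\tau=r_\mu k$.

In both cases $\mathbb E[\tau(X)k(X)]=D$ and $|\tau|\ge\frac34r_\mu$.

Call a sample $(x_i,y_i)_{i\le m}$ *admissible* if the $x_i$ lie in distinct cells and $\sum_iy_i^2\le64m$. In case (b), also require $\sum_i(|y_i|-2)_+\le0.93m$. The learner *accepts* an admissible sample if
$$\sum_iy_i\,k(x_i)\ge0.99\,mD .$$
It returns $\tau$ on acceptance, and the zero function otherwise.

*The oracle succeeds.* For oracle responses, $y_ik(X_i)$ has mean $D$ and is sub-Gaussian with an absolute constant. The bound on $\sum_iy_i^2$ is automatic for $\pm8$ responses. For Gaussian responses it fails with probability at most $e^{-cm}$.

In case (b), convexity and a Gaussian integral give
$$\mathbb E(|y_i|-2)_+\le\mathbb E(|\tfrac14+3\xi|-2)_+<0.92 .$$
Standard concentration, with $Q$ large, shows that the oracle sample is accepted with probability at least $1-Ce^{-cmD^2}$. This holds for every $k$ and $h$.

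*The wrapper fails.* Consider the *null run* of the wrapper, in which every call is answered by the zero function. Its queries and its output are determined by the data, the test point and the wrapper's random seed. The real run agrees with it unless one of those queries is accepted.

In case (a), (8) lets us take the data from $P_g$, at negligible cost. Condition on the data, the test point and the seed. Work on the event that $X_0,\dots,X_n$ lie in distinct cells and, in case (b), that at most $0.51n$ outcomes are recorded. The values of $k$ on the cells are then conditionally independent.

In case (a) they have mean zero, because the data do not depend on $k$. In case (b) they have mean $\pm D/2$ on cells containing a labeled unit, and mean zero elsewhere. So for an admissible query in case (b),
$$\mathbb E\sum_iy_i\,k(x_i)\le\frac D2\,(2\cdot0.51n+0.93n)=0.975\,nD .$$
In either case, Hoeffding's inequality bounds the acceptance probability of one query by
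$$\exp\{-(0.015\,mD)^2/(128m)\}\le e^{-cmD^2}.$$
The two runs therefore differ with conditional probability at most $1/16$.

The cell of $X_0$ contains no data, so $\tau(X_0)$ is conditionally symmetric about zero. The null run errs by at least $\frac34r_\mu$ with probability at least $1/2$. The real run does so with probability at least $7/16$.

Finally, in case (b), more than $0.51n$ outcomes are recorded with probability at most $e^{-0.0002n}$. This is at most $e^{-cnD^2}\le1/16$ when $c\le0.0002$. For large $Q$, the error probability averaged over the prior thus exceeds $1/4$. Some realization of the law and the learner attains this bound. ∎
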